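# Which Weight Does BLUR Choose? An Exact Law for Bi-Level Unlearning at a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level unlearning gives the forget loss absolute priority over the retain loss. The BLUR algorithm of Reisizadeh et al. implements this by recomputing, at every step, the weight it puts on the forget gradient. When the losses conflict, absolute priority requires this weight to tend to infinity. We ask what it does at a constant learning rate $\eta$, and prove that it saturates at the root of an explicit scalar equation. The result holds for smooth, possibly nonconvex losses, from every initialization in a sublevel set on which the forget loss satisfies the Polyak–Łojasiewicz inequality. It needs gradient noise, which may be as small as $e^{-o(1/\eta)}$. For small noise the weight is asymptotic to $2/(\eta\mu)$, where $\mu$ is the largest curvature of the forget loss orthogonal to the retain gradient. Thus BLUR drives itself to an edge of stability, and its priority parameter drops out. Larger noise gives a square-root law or a cube-root law. In every regime we obtain the residual forget loss with its exact leading constant.

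## 1 Introduction

Unlearning methods for large language models work with two losses. A forget loss $f$ measures how much unwanted knowledge remains, and a retain loss $r$ measures the damage to the rest of the model. Reisizadeh et al. [1] argue against fixed weighted sums of the two, and propose to minimize $r$ over the minimizers of $f$. Their algorithm, BLUR, steps against the direction

$$
u=\nabla r+\zeta\nabla f,\qquad \zeta(\theta)=\gamma-\frac{\langle\nabla f(\theta),\nabla r(\theta)\rangle}{\|\nabla f(\theta)\|^2},\tag{1}
$$

where $\gamma>0$. This choice gives $\langle\nabla f,u\rangle=\gamma\|\nabla f\|^2$, so to first order the retain loss never slows forgetting.

### 1.1 Challenges

**Where Does the Weight Go?** Near a minimizer of $f$ at which $\nabla r\ne0$, the direction $u$ can be small only if $|\zeta|$ is large. The long-run value of $\zeta$ therefore measures how much priority forgetting really receives. Existing analyses bound $\|\nabla f\|$ and $\|u\|$ from above. To our knowledge, none identifies this value.

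**What Keeps It There?** As $f$ decreases, $\zeta$ grows until the iteration becomes linearly unstable. The resulting oscillation raises $f$ and lowers $\zeta$ again. This feedback could produce large recurring bursts instead of an equilibrium. Excluding bursts requires a nonlinear argument, for an update that is discontinuous on the set it approaches.

### 1.2 Our contributions

**(1).** We show that, with noise in either gradient or in both, the iterates of BLUR are approximately stationary for the weighted sum $r+\zeta^\star f$, where $\zeta^\star$ solves equation (3) below. No convexity of $r$, isolated solution, or simple top eigenvalue is assumed.

**(2).** We obtain three regimes with exact constants. For noise levels $\nu_r$ and $\nu_f$ in the two gradients,

$$
\zeta^\star\asymp\min\{\eta^{-1},\ (\eta\nu_r^2)^{-1/2},\ \nu_f^{-2/3}\}.
$$

In the first regime, we prove both the approach to the edge of stability and the stabilization there.

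**(3).** We deduce that the long-run average of $\|\nabla f\|^2$ has order exactly $\eta^2+\eta\nu_r^2+\nu_f^{4/3}$, on every instance satisfying our assumptions.

### 1.3 Other Related Works

**Gradient Projection for Bi-level Problems.** The direction (1) is, up to scale, the full-batch Bloop direction of Hsieh et al. [3]. Clipping $\zeta$ at zero gives the dynamic barrier method of Gong, Liu and Liu [2]. For long runs, [1] bounds the averages of $\|\nabla f\|^2$ and $\|u\|^2$ by $O(\eta)$ and $O(\sqrt\eta)$. The estimates of Cao et al. [4] give $O(\eta^2)$ and $O(\eta)$ for the clipped method. Recent stochastic analyses [5, 6] regularize the multiplier and prove upper bounds. These works need weaker assumptions than ours, but do not locate the multiplier or give lower bounds on the error.

The closest observation is in [3]. There, projection on a noisy gradient is noted to be biased, and to reduce to a weighted sum when isotropic noise overwhelms the signal. We determine the weight when the noise in the forget gradient is small.

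**Edge of Stability.** Cohen et al. [7] observed that gradient descent on neural networks settles at curvature $2/\eta$. Damian, Nichani and Lee [8] explain this by self-stabilization, assuming progressive sharpening. Liao et al. [11] extend that mechanism to a noise-induced gap below $2/\eta$. Proofs near a manifold of minimizers exist for normalized gradient descent [9] and for scale-invariant losses with weight decay [10]. In the latter setting, orthogonal steps increase the parameter norm while weight decay reduces it [10, 16]. The forget loss plays the role of that norm here.

Our proof borrows the coupling of two trajectories from Jin et al. [12], and averaged one-step identities in the spirit of Yaida [13].

## 2 Bi-Level Unlearning as an Adaptive Weighted Sum

### 2.1 Preliminaries

Let $f,r:\mathbb R^d\to\mathbb R$ and $\Theta=\arg\min f$. Write $P_v=I-vv^\top/\|v\|^2$, with $P_0=I$. We study BLUR with the gradient estimates

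$$
\hat g_t=\nabla f(\theta_t)+\nu_f\,\xi_f(\theta_t,\omega_t),\qquad \hat b_t=\nabla r(\theta_t)+\nu_r\,\xi_r(\theta_t,\omega_t'),
$$

where $(\omega_t)$ and $(\omega'_t)$ are independent i.i.d. sequences. The update is

$$
\theta_{t+1}=\theta_t-\eta u_t,\qquad u_t=\gamma\hat g_t+P_{\hat g_t}\hat b_t.\tag{2}
$$

Without noise, $u_t$ is the direction (1). We write $\bar\theta$ for a measurably chosen point of $\Theta$ nearest to $\theta$.

### 2.2 Why the Weight Can Saturate

**Example 1.** Let $f(x)=\frac12\sum_i h_ix_i^2$ with all $h_i>0$, and let $r(x)=x_1$ near the origin. Take $\eta$ small and no noise. From a point near the origin on the first axis, BLUR converges geometrically to the origin and $|\zeta|\to\infty$.

Now fix $j\ge2$ and put $\zeta=2/(\eta h_j)$. Consider the two points whose only nonzero coordinates are

$$
x_1=-\frac1{\zeta h_1},\qquad x_j=\pm\frac1{\zeta h_j}\sqrt{\frac{\gamma}{\zeta-\gamma}}.
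$$

At both points the weight (1) equals $\zeta$, and BLUR exchanges them. The identity $\langle\nabla f,u\rangle=\gamma\|\nabla f\|^2$ holds at every step, yet $f$ never decreases.

**Remark 2.1.** Without noise, the limiting weight thus depends on the initialization. A law valid for every initialization needs some noise. It also needs curvature in at least two directions: if $f(x)=x_1^2/2$ and $\nu_f=0$, then BLUR multiplies a nonzero $x_1$ by $1-\eta\gamma$, whatever $r$ is.

## 3 The Limiting Weight: Law and Analysis

At a point of $\Theta$, put

$$
Q=P_{\nabla r},\qquad A=Q\,\nabla^2f\,Q.
$$

Let $e_1,\dots,e_{d-1}$ be an orthonormal eigenbasis of $A$ on $(\nabla r)^\perp$, with eigenvalues $\mu=\mu_1\ge\dots\ge\mu_{d-1}\ge0$. Let $\Sigma_f,\Sigma_r$ be the covariances of $\xi_f,\xi_r$, and put $\Sigma_{i,j}=e_j^\top\Sigma_ie_j$.

Define $\zeta^\star$ as the root in $(0,2/(\eta\mu))$ of

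$$
\boxed{\ \gamma\|\nabla r\|^2=\zeta^2\sum_{j=1}^{d-1}\frac{\eta\mu_j\nu_r^2\,\Sigma_{r,j}+2\zeta\nu_f^2\,\Sigma_{f,j}}{2-\eta\zeta\mu_j}\ }\tag{3}
$$

The sum is a trace, so it does not depend on the eigenbasis. Under the assumptions below, the right side increases strictly from $0$ to $\infty$ on this interval. Hence the root exists and is unique.

The following heuristic explains (3). At a frozen weight $\zeta$ we expect $\nabla f\approx-\nabla r/\zeta$, so each step removes $\eta\gamma\|\nabla r\|^2/\zeta^2$ from $f$. The linearized iteration gives $\langle e_j,u\rangle$ the variance

$$
v_j=\frac{2(\nu_r^2\Sigma_{r,j}+\zeta^2\nu_f^2\Sigma_{f,j})}{2-\eta\zeta\mu_j}.
$$

Curvature then adds $\frac12\eta^2\sum_j\mu_jv_j$ to $f$, and the error in the projection adds $\eta\zeta\nu_f^2\sum_j\Sigma_{f,j}$. Equation (3) says that these effects cancel.

### 3.1 Convergence Analysis

**Assumption 3.1 (Function Assumptions).** There are constants $m,L,f_0>0$ such that:

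(a) $f,r\in C^3$, and $r$ is bounded below. The gradient of $r$ and the second and third derivatives of $f$ and $r$ are bounded by $L$.

(b) $\min f=0$, and $\|\nabla f\|^2\ge2mf$ on $\mathcal S=\{f\le f_0\}$.

(c) On $\Theta$, we have $\|\nabla r\|\ge m$ and $\operatorname{rank}\nabla^2f\ge2$.

**Assumption 3.2 (Noise Assumptions).** For $i\in\{f,r\}$, the noise $\xi_i(\theta,\cdot)$ has mean zero, is bounded by $L$, and is $L$-Lipschitz in $\theta$. On $\Theta$, we have $\Sigma_i\succeq m\nabla^2f$.

The lower bound on $\|\nabla r\|$ says that the two tasks conflict. The noise may be discrete, and may vanish in the flat directions of $f$.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\gamma>0$ and $\theta_0\in\mathcal S$. Let $\eta\to0$, with $\nu_f,\nu_r\in[0,1]$ and $T$ depending on $\eta$ so that*

$$
\nu_f\to0,\qquad \eta\log\frac1{\max(\nu_f,\nu_r)}\to0,\qquad \liminf\eta^2T>0.
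$$

*Let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of the run (2). Then, in probability,*

$$
\big\|\nabla r(\theta_t)+\zeta^\star(\bar\theta_t)\,\nabla f(\theta_t)\big\|\to0.\tag{4}
$$

*Moreover, again in probability,*

$$
\frac{\zeta(\theta_t)}{\zeta^\star(\bar\theta_t)}\to1,\qquad f(\theta_t)=(1+o(1))\,\frac{\nabla r^\top(\nabla^2f)^\dagger\,\nabla r}{2\,\zeta^{\star2}}\bigg|_{\bar\theta_t}.\tag{5}
$$

Define the scale

$$
\ell=\eta+\sqrt\eta\,\nu_r+\nu_f^{2/3}.
$$

Then $\zeta^\star\asymp1/\ell$ uniformly on $\Theta$ (Lemma A.1). When one term of $\ell$ dominates the other two, equation (3) simplifies as follows.

| Dominant term | What limits forgetting | $\zeta^\star$ is asymptotic to |
|---|---|---|
| $\eta$ | stability | $\dfrac{2}{\eta\mu}$ |
| $\sqrt\eta\,\nu_r$ | retain noise | $\left(\dfrac{2\gamma\lVert\nabla r\rVert^2}{\eta\nu_r^2\operatorname{tr}(A\Sigma_r)}\right)^{1/2}$ |
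| $\nu_f^{2/3}$ | forget noise | $\left(\dfrac{\gamma\lVert\nabla r\rVert^2}{\nu_f^2\operatorname{tr}(Q\Sigma_f)}\right)^{1/3}$ |

**Corollary 3.4.** *If in addition $T\ge\eta^{-3}$, then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\asymp\eta^2+\eta\nu_r^2+\nu_f^{4/3}.
$$

*If $r$ is also bounded, then*

$$
\frac1T\sum_{t<T}\mathbb E\|P_{\hat g_t}\nabla r(\theta_t)\|^2=(1+o(1))\,\frac\gamma T\sum_{t<T}\mathbb E\,\frac{\|\nabla r(\bar\theta_t)\|^2}{\zeta^\star(\bar\theta_t)}.
$$

Both results are proved in Appendix B.

**Remark 3.5 (Tuning).** In the first regime, changing $\gamma$ leaves the residual forget loss unchanged to leading order. It changes the mean square of the oscillation, which is the average of $\frac12\eta\gamma\mu\|\nabla r\|^2$. In the third regime, lowering $\eta$ has no leading-order effect, and halving the noise variance multiplies the forget loss by $2^{-2/3}$.

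**Remark 3.6 (Comparison with a fixed weight).** Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $\nabla^2f$. To leading order, gradient descent on $r+\zeta f$ with step $\eta$ is stable only for $\zeta\le2/(\eta\lambda_1)$. Interlacing gives $\lambda_2\le\mu\le\lambda_1$. With small noise, BLUR therefore exceeds this limit by the factor $\lambda_1/\mu\le\lambda_1/\lambda_2$.

The factor can equal one. Take the RMU forget loss [15] on a linear layer with at least two outputs, $f(W)=\mathbb E\|Wx-y\|^2$ minus its minimum. Its Hessian is $2I\otimes\mathbb E[xx^\top]$, so $\lambda_1=\lambda_2$. In the first regime,

$$
\zeta^\star\sim\frac1{\eta\,\lambda_{\max}(\mathbb E[xx^\top])}
$$

for every $\gamma$ and every retain loss satisfying Assumption 3.1.

## 4 Conclusion

At a small constant learning rate, BLUR spends almost all of its time at approximately stationary points of a weighted sum. The weight is given by (3), and it determines how much forget loss remains.

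The theorem concerns plain gradient steps with bounded noise, and gives no rate for its $o(1)$ terms. It does not cover forget losses whose infimum is not attained, such as gradient ascent and negative preference optimization. Whether the law $2/(\eta\mu)$ holds without noise for almost every initialization remains open.

## A The Preliminaries

Throughout, $\eta$ is small, and $c,C$ are positive constants independent of $\eta$. A subscript $+$ denotes the next iterate, and $\mathbb E_t$ is expectation given the current one. We write

$$
g=\nabla f,\qquad \sigma=-\frac{\langle g,\nabla r\rangle}{\|g\|^2},\qquad p=P_g\nabla r=\nabla r+\sigma g,\qquad \hat p=P_{\hat g}\nabla r,
$$

with $\sigma=0$ when $g=0$.

**Lemma A.1.** *Let $\theta\in\mathcal S$, $x=\theta-\bar\theta$ and $\bar H=\nabla^2f(\bar\theta)$. Then*

$$
2mf\le\|g\|^2\le2Lf,\quad \|x\|\le\frac{\|g\|}m,\quad g=\bar Hx+O(\|g\|^2),\quad f=\tfrac12x^\top\bar Hx+O(\|g\|^3).
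$$

*The nonzero eigenvalues of $\bar H$ are at least $m$. On $\Theta$, we have $\mu\ge m$ and $\zeta^\star\asymp1/\ell$.*

*Proof.* The first two inequalities follow from Assumption 3.1(b) and smoothness. The distance bound is the argument of [14]. Along gradient flow, $\frac d{dt}\sqrt f\le-\sqrt{m/2}\,\|\nabla f\|$. So the flow converges to $\Theta$ with length at most $\sqrt{2f/m}\le\|g\|/m$. Taylor's formula gives the two expansions.

Applying Assumption 3.1(b) along an eigenvector of $\bar H$ gives the eigenvalue bound. Interlacing and the rank condition give $\mu\ge m$.

We have $\zeta^\star<2/(\eta m)$. Since $\Sigma_{i,1}\ge m^2$, the term $j=1$ in (3) gives $\eta\nu_r^2\zeta^{\star2}+\nu_f^2\zeta^{\star3}\le C$. Hence $\zeta^\star\le C/\ell$. At $\zeta=c/\ell$ with $c$ small, the right side of (3) is $O(c^2)$, so $\zeta^\star\ge c/\ell$. ∎

**Lemma A.2.** *Let $y,y'\ne0$, $q=P_yv$ and $s=-\langle y,v\rangle/\|y\|^2$. For every $v'$,*

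$$
P_{y'}v'-q=P_{y'}\big(v'-v+s(y'-y)\big)-\frac{\langle y'-y,q\rangle}{\|y'\|^2}\,y'.\tag{6}
$$

*If $v\ne0$, then $\|P_yv\|/\|v\|=\|P_vy\|/\|y\|=\|P_y-P_v\|$.*

*Proof.* Use $P_{y'}v'=P_{y'}(v'+sy')$, $q=v+sy$ and $\langle y,q\rangle=0$. The last three quantities all equal the sine of the angle between $y$ and $v$. ∎

**Lemma A.3.** *The iterates stay in $\mathcal S$, and*

$$
\frac1T\sum_{t<T}\mathbb E\|\hat p_t\|^2\le C\ell,\qquad \mathbb Ef(\theta_t)\le f_0(1-\eta\gamma m)^t+\varphi_t,\qquad \frac1T\sum_{t<T}\varphi_t\le C\ell^2,
$$

*for some $\varphi_t\ge0$. Within a fixed distance of $\Theta$, with the convention $0/0=0$,*

$$
\mathbb E_t\|\hat p\|^2\ge c\,\big(\|p\|^2+\min\{1,\nu_f^2/\|g\|^2\}\big).\tag{7}
$$

*Proof.* Since $\hat g\perp P_{\hat g}\hat b$,

$$
\langle g,u\rangle=\gamma\langle g,\hat g\rangle-\nu_f\langle\xi_f,P_{\hat g}\hat b\rangle.\tag{8}
$$

On $\mathcal S$ the direction $u$ is bounded. Thus $f_+\le(1-2\eta\gamma m)f+C\eta(\nu_f+\eta)$, and $\mathcal S$ is invariant.

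We have $\mathbb E_t\|u\|^2\le\mathbb E_t\|\hat p\|^2+C(\|g\|^2+\nu_f^2+\nu_r^2)$ and $\nu_f\|\hat p\|\le\ell\|\hat p\|^2+\ell^2$. Also $\mathbb E_t\langle\nabla r,u\rangle=\gamma\langle\nabla r,g\rangle+\mathbb E_t\|\hat p\|^2$. Smoothness now gives

$$
\mathbb E_tf_+\le(1-\eta\gamma m)f+C\eta\ell\,(\mathbb E_t\|\hat p\|^2+\ell),
$$

$$
\mathbb E_tr_+\le r-\tfrac\eta2\,\mathbb E_t\|\hat p\|^2+C\eta(\|g\|+\ell^2).
$$

Let $\Pi=T^{-1}\sum_t\mathbb E\|\hat p_t\|^2$. Iterating the first inequality gives the stated bound on $\mathbb Ef(\theta_t)$, with $T^{-1}\sum_t\varphi_t\le C\ell(\Pi+\ell)$. Sum the second inequality and apply Cauchy–Schwarz:

$$
\Pi\le\frac C{\eta T}+C\sqrt{\ell(\Pi+\ell)}+C\ell^2.
$$

As $1/(\eta T)\le C\ell$, this gives $\Pi\le C\ell$.

For (7), we may assume $\nu_f>0$. Lemma A.2 gives $\|\hat p\|\ge\|\nabla r\|\,\|P_{\nabla r}\hat g\|/(\|g\|+L\nu_f)$, and

$$
\mathbb E_t\|P_{\nabla r}\hat g\|^2=\frac{\|g\|^2\|p\|^2}{\|\nabla r\|^2}+\nu_f^2\operatorname{tr}(P_{\nabla r}\Sigma_f).
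$$

The trace is at least $m^2/2$ near $\Theta$. Considering $\|g\|\ge\nu_f$ and $\|g\|<\nu_f$ separately gives (7). ∎

The next lemma concerns a limiting map. It will show that a burst cannot start at the stability threshold.

**Lemma A.4.** *Let $H\succeq0$ have range $\mathcal R$ of dimension at least two, and let $0\ne b\in\mathcal R$. Put $Q=P_b$, $A=QHQ$, $\mu=\lambda_{\max}(A)$ and $\beta=b^\top H^\dagger b$. On $\mathcal R\setminus\{0\}$ define*

$$
\Phi(y)=y-HP_yb,\qquad \alpha(y)=(y^\top H^\dagger y/\beta)^{1/2}.
$$

*Fix $\alpha_1>\mu/2$. For small $\epsilon_1>0$, let*

$$
\mathcal T=\{y\in\mathcal R:\ \langle y,b\rangle<0,\ \ \mu/4\le\alpha(y)\le\alpha_1,\ \ \|Qy\|\le\epsilon_1\}.
$$

*There is a continuous function $W\asymp\|Qy\|^2$ on a neighborhood of $\mathcal T\cup\Phi(\mathcal T)$ such that*

$$
W(\Phi y)<W(y)\quad\text{whenever } y\in\mathcal T,\ \ Qy\ne0,\ \ \alpha(y)\ge\mu/2.
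$$

*Proof.* Near the segment $\{-\alpha b:\mu/4\le\alpha\le\alpha_1\}$, the pair $(\alpha,v)$ with $v=Qy\in\mathcal R\cap b^\perp$ is a smooth coordinate system. Put $q=P_yb=v/\alpha+O(\|v\|^2)$. Since $q\perp y$, we have $\alpha_+^2=\alpha^2+q^\top Hq/\beta$. Hence

$$
\alpha_+-\alpha\asymp\|v\|^2,\qquad v_+=Bv+O(\|v\|^2),\qquad B=I-A/\alpha.
$$

Write $\|v_+\|^2=\|Bv\|^2+\mathcal C_\alpha(v)+O(\|v\|^4)$, where $\mathcal C_\alpha$ is a cubic form depending smoothly on $\alpha$. Put $W_0=\|v\|^2+\frac12\mathcal C_\alpha(v)$.

Let $\alpha\ge\mu/2$. The spectrum of $B$ on $\mathcal R\cap b^\perp$ then lies in $[-1,1-c]$, so

$$
\|v\|^2-\|Bv\|^2\ge c\,\|v+Bv\|^2.
$$

Because $\mathcal C_\alpha$ is odd, $|\mathcal C_\alpha(v)+\mathcal C_\alpha(Bv)|\le C\|v\|^2\|v+Bv\|$. Therefore

$$
W_0(\Phi y)-W_0(y)\le-c\|v+Bv\|^2+C\|v\|^2\|v+Bv\|+C\|v\|^4\le C\|v\|^4.
$$

Take $W=e^{-K\alpha}W_0$. Then $W(\Phi y)\le(1+C\|v\|^2)e^{-cK\|v\|^2}W(y)$, and a large $K$ suffices. ∎

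## B Proof of Theorem 3.3 and Corollary 3.4

### B.1 Reduction to a short run

Call $\theta$ *bad* if the norm in (4) exceeds $\epsilon$ at $\theta$. Suppose (4) fails. Then for some $\epsilon>0$, along a sequence $\eta\to0$, the expected fraction of bad iterates is at least $\epsilon$.

Discard the first $\lceil\eta^{-3/2}\rceil$ steps. Split the rest into blocks of length $N=\lceil\eta^{-1}\ell^{-1/4}\rceil$, dropping an incomplete last block. The discarded fraction tends to zero.

Choose a block uniformly and condition on its starting point. With probability at least $\epsilon/4$, the conditional expected bad fraction is at least $\epsilon/4$. By Lemma A.3 and Markov's inequality, with probability at least $1-\epsilon/8$ the run from that point satisfies

$$
\frac1N\,\mathbb E\sum_{t<N}\left(\frac{\|\hat p_t\|^2}{\ell}+\frac{\|g_t\|^2}{\ell^2}\right)\le C.\tag{9}
$$

Fix a starting point $\vartheta$ with both properties, and restart the run there.

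The terms $\nu_rP_{\hat g}\xi_r$ are martingale differences. By (9) and Doob's inequality,

$$
\mathbb E\max_{t\le N}\|\theta_t-\vartheta\|\le C\eta N\sqrt\ell+C\eta\sqrt N\le C\ell^{1/4}.
$$

Let $\tau$ be the minimum of $N$ and the first time that $\|\theta_t-\vartheta\|>\ell^{1/8}$. Then $\mathbb P(\tau<N)\to0$. Define

$$
\mathbb M[X]=\frac1N\,\mathbb E\sum_{t<\tau}X_t.
$$

We write $\mathbb M[X;E]=\mathbb M[X1_E]$ and $\mathbb M(E)=\mathbb M[1_E]$. We have $\mathbb M[1]\to1$, and (7) gives $\mathbb M\|p\|^2\le C\ell$. For every uniformly bounded function $V$ of the state, telescoping gives

$$
\mathbb M[V_+-V]=O(1/N)=o(\eta).\tag{10}
$$

By (9) and Lemma A.1, $\operatorname{dist}(\vartheta,\Theta)\to0$. Pass to a subsequence along which $\nabla^2f$, $\nabla r$ and the two covariances at $\vartheta$ converge, to $H$, $b$, $\Sigma_f$ and $\Sigma_r$. The same limits hold uniformly on any $o(1)$-neighborhood of $\vartheta$. All estimates below are uniform there. From now on, $Q,A,e_j,\mu_j,\Sigma_{i,j}$ refer to these limits.

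Let $\mathcal R$ be the range of $H$. Lemma A.1 gives

$$
\operatorname{dist}(g,\mathcal R)=o(\|g\|),\qquad f=\tfrac12g^\top H^\dagger g+o(\|g\|^2).
$$

Since $\sigma g=p-\nabla r$ is bounded, $p-b$ is within $o(1)$ of $\mathcal R$. As $\mathbb M\|p\|^2\to0$, we get $b\in\mathcal R$. Hence $p$ is always within $o(1)$ of $\mathcal R$.

Passing to a further subsequence, assume

$$
\eta/\ell\to k_0,\qquad \eta\nu_r^2/\ell^2\to k_r,\qquad \nu_f^2/\ell^3\to k_f.
$$

These limits are not all zero. If $k_0>0$, we replace $\ell$ by $\eta$ in everything that follows, which changes only constants. So $k_0\in\{0,1\}$.

Put $\beta=b^\top H^\dagger b$, and define

$$
z=g/\ell,\qquad F=f/\ell^2,\qquad a=\pm\sqrt{2F/\beta},
$$

with the plus sign exactly when $\sigma>0$. Write $O(\rho)$ for $O(\|p\|)+o(1)$, so that such terms have $\mathbb M$-average tending to zero. From $\sigma g=p-\nabla r$ and Lemma A.2,

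$$
z=-a\,(b+O(\rho)),\qquad \ell\sigma a=1+O(\rho),\qquad P_g=Q+O(\rho).\tag{11}
$$

Since $\mathbb M[a^2]\le C$, we may assume that the law of $a$ under $\mathbb M$ converges to a probability measure $\pi$.

If $k_r=k_f=0$, put $a^\star=\mu/2$. Otherwise, let $a^\star>k_0\mu/2$ be the root of

$$
\gamma\|b\|^2a^2=\sum_j\frac{k_r\mu_j\Sigma_{r,j}+2k_f\Sigma_{f,j}/a}{2-k_0\mu_j/a}.\tag{12}
$$

Substitute $\zeta=1/(\ell a)$ in (3) and multiply by $a^2$. The two sides converge to those of (12), locally uniformly on $a>k_0\mu/2$. Monotonicity and the bound $\zeta^\star<2/(\eta\mu(\bar\theta))$ then give $\ell\zeta^\star(\bar\theta)\to1/a^\star$.

**It suffices to prove $\pi=\delta_{a^\star}$.** Then (11) gives $\mathbb M(\text{bad})\to0$, contradicting the choice of $\vartheta$.

### B.2 The balance of the forget loss

Where $|a|$ is bounded away from zero, Taylor's formula and (6) give

$$
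\hat p=p+\nu_f\Big(\sigma P_g\xi_f-\frac{\langle p,\xi_f\rangle}{\|g\|^2}\,g\Big)+O(\nu_f^2/\ell^2).\tag{13}
$$

In that region, therefore,

$$
\mathbb E_tu=p+O(\|g\|),\qquad u=p+\nu_rQ\xi_r+\frac{\nu_f}{\ell a}Q\xi_f+O(\|g\|)+\Big(\nu_r+\frac{\nu_f}\ell\Big)O(\rho).\tag{14}
$$

There the second derivative of $\theta\mapsto p(\theta)$ is $O(\ell^{-2})$, and its Jacobian satisfies

$$
\partial p=P_g(\nabla^2r+\sigma\nabla^2f)-\frac{g\,p^\top\nabla^2f}{\|g\|^2},\qquad \ell\,\partial p=\frac{QH}a+O(\rho).\tag{15}
$$

At every state, Taylor's formula gives $F_+-F=\eta D+J+R$, where

$$
D=-\frac{\langle g,u\rangle}{\ell^2},\qquad J=\frac{\eta^2}{2\ell^2}\,u^\top Hu\ge0,\qquad R=o(1)\,\frac{\eta^2\|u\|^2}{\ell^2}.
$$

We have $\mathbb M\|u\|^2\le C(\ell+\nu_r^2)\le C\ell^2/\eta$. Thus $\mathbb M[J]=O(\eta)$ and $\mathbb M|R|=o(\eta)$. Also $J\le C\eta^2/\ell^2\le C$.

Put $\bar D=\mathbb E_tD$. By (8),

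$$
|D|\le C(1+F)+C\,\frac{\|\hat p\|+\nu_r}{\sqrt\ell},\qquad \big|\bar D+\gamma\|z\|^2\big|\le\frac{C\nu_f}{\ell^2}\,\mathbb E_t\|\hat p\|.\tag{16}
$$

For each fixed $\Lambda$, it follows that $\mathbb M[D^2;F\le\Lambda]\le C\ell/\eta$ and $\mathbb M[\bar D^2;F\le\Lambda]\le C$. For $a$ in a compact subset of $\mathbb R\setminus\{0\}$, equations (8) and (13) give

$$
\bar D=\mathcal D(a)+O(\rho),\qquad \mathcal D(a):=-\gamma\|b\|^2a^2+\frac{k_f}a\sum_j\Sigma_{f,j}.\tag{17}
$$

Let $\psi$ be Lipschitz with compact support in $[0,\infty)$, and let $\Psi'=\psi$. Then

$$
\Psi(F_+)-\Psi(F)=\int_F^{F+J}\psi+\eta\,\psi(F)D+\mathcal E,\qquad \mathbb M|\mathcal E|=o(\eta).\tag{18}
$$

Indeed, (16) gives $F_+\ge(1-C\eta)F-o(1)$, so every term vanishes when $F$ exceeds a fixed $\Lambda$. For $F\le\Lambda$,

$$
|\mathcal E|\le C|R|+C\eta|D|\,(J+\eta|D|).
$$

By Cauchy–Schwarz, the last term has average $O(\eta\sqrt\ell)$. Combining (10) and (18),

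$$
\mathbb M\Big[\int_F^{F+J}\psi\Big]+\eta\,\mathbb M[\psi(F)\bar D]=o(\eta).\tag{19}
$$

### B.3 The case $k_0=0$

Here $J\to0$ uniformly. Put $\bar J=\frac12k_r\operatorname{tr}(A\Sigma_r)$. The part $\gamma\hat g+\hat p$ of $u$ contributes $O(\eta^2/\ell)=o(\eta)$ to $\mathbb M[J]$. Since $P_{\hat g}=Q+O(\|\hat p\|)+o(1)$, we get $\mathbb M|\mathbb E_tJ-\eta\bar J|=o(\eta)$. So (18) becomes

$$
\mathbb E_t[\Psi(F_+)-\Psi(F)]=\eta\,\psi(F)(\bar J+\bar D)+\mathcal E',\qquad \mathbb M|\mathcal E'|=o(\eta).\tag{20}
$$

**Step 1: $\pi(\{0\})=0$.** If $k_f>0$, then (7) and (9) give $\limsup\mathbb M(|a|\le\delta)\le C\delta^2$.

If $k_f=0$, then $\bar J>0$, and (16) gives $\mathbb M\big|\bar D+\gamma\|z\|^2\big|\to0$. Apply (10) and (20) with $\psi\ge0$ equal to $1$ near zero and supported where $\gamma\|z\|^2\le\bar J/2$. This gives $\mathbb M[\psi(F)]\to0$.

**Step 2: $\pi(a<0)=0$.** Let $h$ be smooth and nondecreasing, equal to $0$ near zero and to $1$ near infinity. Let $\chi:[0,\infty)\to[0,1]$ be smooth, nonincreasing and supported in $[0,m^2/4]$, with $\chi(0)=1$ and $\chi'(0)=-K$. Put $X=\chi(\|p\|^2)1_{a<0}$ and $V=h(F)X$. Then

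$$
V_+-V=h(F)(X_+-X)+X\big(h(F_+)-h(F)\big)+(X_+-X)\big(h(F_+)-h(F)\big).
$$

Only states with $F$ bounded away from zero contribute. At these states a step changes $p$ and $\sigma g$ by $O(\eta\|u\|/\ell)=o(1)$, and changes $g$ by $o(\|g\|)$. So $a$ keeps its sign if $X$ or $X_+$ is nonzero.

On these states, the two factors in the third term have mean squares $O(\eta)$ and $o(\eta)$. That term therefore averages to $o(\eta)$. The second term is handled by (20).

For the first term, let $a<0$. Taylor's formula gives

$$
X_+-X=\chi'(\|p\|^2)\Big(-2\eta\langle p,\partial p\,u\rangle+\eta^2\|\partial p\,u\|^2\Big)+\frac{\eta^2\|u\|^2}{\ell^2}\,O(\rho).
$$

The error has average at most $C\eta^2\ell^{-2}(\ell+o(1)\nu_r^2)=o(\eta)$. Since $\sigma\le0$ and $\nabla^2f\succeq-o(1)I$, equations (14) and (15) give

$$
\langle p,\partial p\,\mathbb E_tu\rangle\le o(1)\,\|p\|^2/\ell+C\|p\|,
$$

and the right side has average $o(1)$. Keeping only the independent retain noise gives

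$$
\eta^2\,\mathbb E_t\|\partial p\,u\|^2\ge\eta\,\big(k_r\operatorname{tr}(A\Sigma_rA)/a^2+O(\rho)\big).
$$

Recall that $\chi'\le0$. Dividing (10) by $\eta$ and passing to the limit yields

$$
0\le\int_{a<0}\Big[h'(F)\big(\bar J+\mathcal D(a)\big)-Kk_r\operatorname{tr}(A\Sigma_rA)\,\frac{h(F)}{a^2}\Big]\,d\pi.
$$

If $k_r>0$, let $K\to\infty$. If $k_r=0$, use $\bar J=0$ and $\mathcal D(a)<0$ for $a<0$. Since $h$ is arbitrary, $\pi(a<0)=0$ in both cases.

**Step 3: identification.** By (10), (17) and (20), $\int\psi(F)(\bar J+\mathcal D(a))\,d\pi=0$ for every Lipschitz $\psi$ with compact support in $(0,\infty)$. On $a>0$, $F$ determines $a$. Hence $\bar J+\mathcal D(a)=0$ for $\pi$-almost every $a$. This is (12) with $k_0=0$, so $\pi=\delta_{a^\star}$.

### B.4 The case $k_0=1$

Now $\ell=\eta$, $\nu_r=O(\sqrt\eta)$ and $\nu_f=O(\eta^{3/2})$. Let $F_e=\beta\mu^2/8$ be the value of $F$ at $a=\mu/2$.

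**Step 1: $\pi(a<\mu/2)=0$.** Fix a large $\Lambda$ and a small $\kappa>0$, and then a sufficiently small $\delta>0$. Let $\nu=\max(\nu_f,\nu_r)$ and $n=\lceil C_1\log(1/\nu)\rceil$. By hypothesis $n\eta\to0$, so $n$ steps move the iterate by $o(1)$.

Start from a state with $\|p\|\le\delta$ and $a_0\in[-\Lambda,\mu/2-2\kappa]$. Call a run *quiet* if $\sum_{t=0}^n\|\hat p_t\|^2\le\delta^2$. We show that a run fails to be quiet with probability bounded away from zero.

*Quiet runs stay in the unstable range.* On a quiet run, $\hat g_t\ne0$ and $P_{\hat g_t}\hat b_t=O(\delta)$. Put $\hat\sigma_t=-\langle\hat g_t,\hat b_t\rangle/\|\hat g_t\|^2$ and $\hat a_t=1/(\eta\hat\sigma_t)$. Then

$$
z_t=-\hat a_t\,(b+O(\delta))+o(1).
$$

By (16), $|F_{t+1}-F_t|\le C\|\hat p_t\|^2+C\eta(1+F_t)$. So $F_t=F_0+O(\delta^2)$ and $|\hat a_t|=|a_0|+O(\delta)$. Also $\hat a_0=a_0+O(\delta)$ and $z_{t+1}-z_t=O(\delta)$. Hence $\hat a_t$ can change sign only if $a_0=O(\delta)$. It follows that

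$$
\hat a_t=a_0+O(\delta)\in[-2\Lambda,\ \mu/2-\kappa]\setminus\{0\}.\tag{21}
$$

*Quiet runs separate.* Compare two quiet runs at the same time. Apply (6), taking as $y$ the shorter of the two vectors $\hat g,\hat g'$. With $\hat\sigma$ taken from that run,

$$
u'-u=(Q+O(\delta))(\hat b'-\hat b)+\hat\sigma\,(Q+O(\delta))(\hat g'-\hat g).\tag{22}
$$

The term $\gamma(\hat g'-\hat g)$ is absorbed because $|\hat\sigma|\ge c/\eta$. If both runs use the same samples at this step, their difference $\Delta=\theta'-\theta$ therefore obeys

$$
\Delta_+=(I-sQH)\Delta+O(\delta|s|\,\|\Delta\|),
$$

where $1/s$ lies in the set (21).

Since $b\in\mathcal R$, the matrix $QH$ is self-adjoint for the inner product with Gram matrix $H+(I-HH^\dagger)$. Its eigenvalues are those of $A$. Use the corresponding norm $\|\cdot\|_*$, and split $\Delta=\Delta^1+\Delta^2$ into its $\mu$-eigenspace component and the rest. For $1/s$ as in (21),

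$$
|1-s\mu|\ge|1-s\mu'|+c_1|s|
$$

for every eigenvalue $\mu'<\mu$, including $\mu'=0$. Fix $K\ge1$. For small $\delta$, the cone $\|\Delta^2\|_*\le K\|\Delta^1\|_*$ is then invariant. Inside it, $\|\Delta^1\|_*$ grows at each step by a factor of at least $1+c_1|s|/2\ge1+c$.

*The coupling.* Start two runs from the same state. At time zero, draw the noise of level $\nu$ independently for the two runs, with values $\xi$ and $\xi'$. Use identical samples everywhere else. If both runs are quiet, (22) gives

$$
\Delta_1=w\,(Q+O(\delta))(\xi'-\xi)\quad\text{for a scalar }w\text{ with }|w|\ge c\eta\nu.
$$

The variable $\langle e_1,\xi'-\xi\rangle$ is bounded and has variance at least $m^2$. So its modulus exceeds a fixed $c_2>0$ with probability at least a fixed $q_0>0$. Moreover, $QHe_1=\mu e_1$ and $\langle e_1,Qv\rangle_*=\mu\langle e_1,v\rangle$. On this event, $\Delta_1$ lies in a cone with $K$ independent of $\delta$, and $\|\Delta_1^1\|_*\ge c\eta\nu$.

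Two quiet runs would then satisfy $c\eta\nu(1+c)^{n-1}\le\|\Delta_n\|\le C\eta n$. This is false for large $C_1$. Hence a single run fails to be quiet with probability at least $q_0/2$, and

$$
\mathbb E\sum_{t=0}^n\|\hat p_t\|^2\ge q_0\delta^2/2.
$$

Sum this bound over starting times and use (9):

$$
\mathbb M\big(\|p\|\le\delta,\ -\Lambda\le a\le\mu/2-2\kappa\big)\le C(n+1)\eta+n/N\to0.
$$

As $\mathbb M(\|p\|>\delta)\to0$, Step 1 follows.

**Step 2: oscillations below the threshold are negligible.** Let $\psi\ge0$ be Lipschitz with compact support in $[0,F_e)$. Step 1 and the bound on $\mathbb M[\bar D^2;F\le F_e]$ give $\mathbb M[\psi(F)\bar D]\to0$. So (19) gives $\mathbb M[\int_F^{F+J}\psi]=o(\eta)$. Since $J$ is bounded, for every $\kappa>0$,

$$
\mathbb M[J;\ F\le F_e-\kappa]=o(\eta).\tag{23}
$$

**Step 3: bursts are negligible.** We claim that for all $\Lambda>F_e$ and $\delta>0$,

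$$
\mathbb M\big[J;\ F\le\Lambda,\ \ (a\le0\text{ or }\|p\|\ge\delta)\big]=o(\eta).\tag{24}
$$

Apply Lemma A.4 with $\beta\alpha_1^2/2=\Lambda+2$. Let $y$ be the orthogonal projection of $z$ onto $\mathcal R$. For bounded $F$, we have $y=z+o(1)$ and $\alpha(y)=|a|+o(1)$. For $y\in\mathcal T$, equation (14) gives $y_+=\Phi(y)+o(1)$.

Let $U$ be the set of states with $y\in\mathcal T$ and $W(y)\le\epsilon_2$. Choose $\epsilon_2>0$ so small that on $U$ we have $a>0$, $\|p\|<\delta$ and $\|Q\Phi(y)\|\le\epsilon_1/2$. By Step 1 and (11),

$$
\mathbb M(U^c,\ F\le\Lambda+1)\to0.\tag{25}
$$

Choose a smooth $G\ge0$ supported in $[F_e/2,\Lambda+1]$, with $G'\le0$ on $[3F_e/4,\infty)$ and $G'=-1$ on $[3F_e/4,\Lambda+\frac12]$.

Consider the exit event $E=\{\theta\in U,\ \theta_+\notin U,\ G(F_+)>0\}$. On $E$ we have $y_+\in\mathcal T$, and therefore $W(y_+)>\epsilon_2$. So $y$ is within $o(1)$ of the compact set

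$$
\mathcal K=\{y\in\mathcal T:\ W(y)\le\epsilon_2\le W(\Phi y)\}.
$$

If $\mathcal K$ is empty, then so is $E$ for small $\eta$. On $\mathcal K$ we have $Qy\ne0$, since $Qy=0$ implies $W(\Phi y)=0$. Lemma A.4 then forces $\alpha(y)<\mu/2$. By compactness, there is a fixed $\kappa>0$ such that $J\ge\kappa$ and $F\le F_e-\kappa$ on $E$. Hence $\mathbb M(E)=o(\eta)$ by (23).

Now take $V=G(F)1_{U^c}$, which satisfies

$$
V_+-V\le1_{U^c}\big(G(F_+)-G(F)\big)+C\,1_E.
$$

Apply (10) and (18). The drift term is $o(\eta)$ by (25) and Cauchy–Schwarz. The positive part of $G'$ is supported below $F_e$, so it contributes $o(\eta)$ by Step 2. What remains is

$$
\mathbb M\Big[\int_F^{F+J}\max(-G',0);\ U^c\Big]=o(\eta).
$$

For $3F_e/4\le F\le\Lambda$, the integral is at least $\min(J,\frac12)\ge cJ$. Together with (23), this proves (24).

**Step 4: identification.** Let $p_j=\langle e_j,p\rangle$. The measures $\eta^{-1}\mathbb M[p_j^2;\,a\in\cdot\,]$ on $(0,\infty)$ have bounded mass. Along a subsequence they converge vaguely to finite measures $S_j$.

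Fix a Lipschitz $\psi$ with compact support in $(0,\infty)$. Take $\Lambda$ large and $\delta$ small relative to this support. If $F\ge\delta$ and $\|p\|\ge\delta$, then $J\ge c\delta^2$, because $u=p+o(1)$ and $p$ is within $o(1)$ of $\mathcal R$. By (23) and (24), the events

$$
\{\delta\le F\le\Lambda,\ \|p\|\ge\delta\}\quad\text{and}\quad\{F<\delta,\ J\ge\delta\}
$$

have $\mathbb M$-measure $o(\eta)$. They can be discarded when averaging bounded quantities.

On every remaining step that meets the support of $\psi$, we have $\|p\|<\delta$ and $F_+-F=O(\delta^2)$. On these steps, $F$ lies in a compact subset of $(0,\infty)$ independent of $\delta$, and $a$ keeps its sign. Put

$$
w_j=\Big\langle e_j,\ \nu_r\xi_r+\frac{\nu_f}{\eta a}\xi_f\Big\rangle,\qquad \Gamma_j(a)=k_r\Sigma_{r,j}+\frac{k_f\Sigma_{f,j}}{a^2}.
$$

Then $\mathbb E_tw_j=0$ and $\mathbb E_tw_j^2=\eta(\Gamma_j(a)+o(1))$. Equations (14) and (15) give

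$$
p_{j,+}=p_j-\frac{\mu_j}a(p_j+w_j)+O\big(\delta(\|p\|+\sqrt\eta)\big),
$$

$$
\mathbb E_tJ=\frac12\sum_j\mu_j\big(p_j^2+\eta\Gamma_j(a)\big)+O\big(\delta(\|p\|^2+\eta)\big).
$$

Apply (10) to $V=\psi(F)1_{a>0}\,p_j^2$. All errors, including the change in $\psi(F)$, have average $O(\delta\eta)+o(\eta)$. Divide by $\eta$, and let $\eta\to0$ and then $\delta\to0$. As measures on $(0,\infty)$,

$$
\mu_j(2a-\mu_j)\,S_j=\mu_j^2\,\Gamma_j\,\pi.\tag{26}
$$

Take the same limits in (19), using (24) to discard $a\le0$. This gives

$$
\frac12\sum_j\mu_j(S_j+\Gamma_j\pi)+\mathcal D\,\pi=0.\tag{27}
$$

On $a>\mu/2$, solve (26) for $\mu_jS_j$ and substitute in (27). For $\pi$-almost every $a>\mu/2$,

$$
\sum_j\frac{\mu_j\Gamma_j(a)}{2-\mu_j/a}+\mathcal D(a)=0.
$$

After collecting the terms in $k_f$, this is (12).

If $k_r=k_f=0$, the equation has no solution, so Step 1 forces $\pi=\delta_{\mu/2}$. Otherwise $\Gamma_1>0$, and evaluating (26) with $j=1$ on the set $\{\mu/2\}$ gives $\pi(\{\mu/2\})=0$. In both cases $\pi=\delta_{a^\star}$. This proves (4).

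### B.5 The remaining claims

By (4) and Lemma A.1, $\theta_t-\bar\theta_t\to0$ and $\zeta^\star g+\nabla r(\bar\theta_t)\to0$ in probability. Substituting in (1), and using $\zeta^\star\to\infty$, gives $\zeta/\zeta^\star\to1$.

Lemma A.1 also gives $f=\frac12g^\top\bar H^\dagger g+O(\|g\|^3)$ with $\|\bar H^\dagger\|\le1/m$. Moreover, $\zeta^{\star2}f\ge\|\zeta^\star g\|^2/(2L)$ is bounded away from zero with probability tending to one. This proves (5) and completes the proof of Theorem 3.3. ∎

For Corollary 3.4, Lemma A.3 and $T\ge\eta^{-3}$ give $T^{-1}\sum_t\mathbb E\|g_t\|^2\le C\ell^2$. The matching lower bound follows from (4) and $\zeta^\star\asymp1/\ell$.

If $r$ is bounded, telescoping its Taylor expansion gives

$$
\frac1T\sum_{t<T}\mathbb E\|\hat p_t\|^2=-\frac\gamma T\sum_{t<T}\mathbb E\langle\nabla r(\theta_t),g_t\rangle+O(\ell^2).
$$

For uniform $t$, the variable

$$
\ell^{-1}\Big(\langle\nabla r(\theta_t),g_t\rangle+\|\nabla r(\bar\theta_t)\|^2/\zeta^\star(\bar\theta_t)\Big)
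$$

tends to zero in probability and is bounded in $L^2$. It therefore tends to zero in $L^1$, which gives the second formula. ∎
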